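# How Big Can a Chunk Be? Sharp Thresholds for Optimal Outlier Detection by Chunk Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the $k$ data points whose removal minimizes the error of Principal Component Analysis (PCA) is a hard combinatorial problem. The greedy variant of Wan and Schweitzer's Chunk-$A^*$ algorithm ranks the points, eliminates a chunk, and ranks again. We ask how big the chunks can be before optimality is lost. If the residuals have nearly orthogonal directions and random lengths, small chunks give the exact optimum. This holds even when a constant fraction of the data is removed and no gap separates outliers from inliers. For $n$ points in dimension $m$ with random directions we determine the thresholds up to logarithmic factors. Chunks of size $c$ give the optimum when $c\ll m$, and miss about $\sqrt{c/m}$ outliers when $c\gg m$. With unequal sizes, $T$ chunks suffice when $n\ll m^{2T-1}$, and no $T$ sizes work when $n\gg m^{2T-1}$.

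## 1 Introduction

A PCA model can often be improved by discarding some of the data. Finding the best $k$ points to discard takes time $n^{O(m^2)}$, and under the Exponential Time Hypothesis it cannot be done in time $n^{o(m)}$ (Simonov et al. 2019).

Faster algorithms relax the problem or assume separation. The method of (Bhaskara and Kumar 2018) uses extra outliers and extra components. The algorithms of (Dahiya et al. 2021) approximate the error, or exploit structure such as a gap between inliers and outliers. Other studies aim at recovering a planted subspace rather than the minimizing subset. See, e.g., (Xu, Caramanis, and Sanghavi 2012; Rahmani and Atia 2017).

Wan and Schweitzer (2021) add chunk elimination to the $A^*$ search of (Shah et al. 2018). Their optimal variant relies on a lower bound that is zero on all subsets of size at most $k+r-m$, so it cannot handle large $k$. Their greedy variant needs only $\lceil k/c\rceil$ rankings, but has no a priori guarantee. None is possible on arbitrary data. With $r=1$ and $k=2$, take many copies of a unit vector and two copies of a very long vector orthogonal to it. The optimal error is zero, and greedy elimination removes two unit vectors.

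Still, the greedy variant reaches the optimum in several of their experiments, and moderate chunks sometimes cost nothing. This suggests asking when it is exactly optimal, and with how few chunks. The closest results we know concern regression. Backward selection of variables is optimal when the residual is small enough (Couvreur and Bresler 2000), and adaptive deletion finds the most influential pair of points in a particular model (Hu et al. 2024). Neither treats chunks.

| Algorithm | data | output | cost |
|---|---|---|---|
| (Simonov et al. 2019) | arbitrary | optimal | $n^{O(m^2)}$ |
| (Bhaskara and Kumar 2018) | arbitrary | extra outliers and rank | polynomial |
| greedy Chunk-$A^*$ | arbitrary | no a priori guarantee | $\lceil k/c\rceil$ rankings |
| Theorem 1 | incoherent | optimal | $O(\log k)$ rankings |
| Theorem 3 | isotropic, $n\ll m^{2T-1}$ | optimal | $T$ rankings |

Table 1: Guarantees for outlier selection. The last two rows are probabilistic.

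### Our Approach

The intuition is that eliminating one point moves another by about $1/\sqrt m$ positions in the ranking, with a random sign. If $e$ outliers are still to be eliminated, the ranking is off by about $\sqrt{e/m}$ positions. Misranked points also bias the next ranking, and this bias shrinks by a factor of $m$ per chunk.

The difficulty is that every ranking depends on all the data. We handle this by adapting three known techniques: isolation of optima (Mulmuley, Vazirani, and Vazirani 1987; Beier and Vöcking 2006), quiet planting (Achlioptas and Coja-Oghlan 2008; Krzakala and Zdeborová 2009), and leave-one-out analysis (e.g., (El Karoui et al. 2013)).

### Our Results

- Small chunks are optimal for arbitrary incoherent residual directions, provided the residual lengths are random.
- For random directions, the critical chunk size is the dimension $m$. Above it the excess error grows linearly in $c$.
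- Two chunks are enough up to $n\approx m^3$, three up to $n\approx m^5$, and so on. Each exponent is best possible.

### Paper Organization

Section 2 describes the algorithm and Section 3 states the theorems. Section 4 treats incoherent data. Section 5 develops the tools for random directions, which Sections 6 and 7 apply to the chunk size and the number of chunks.

## 2 The PCA Error and Chunk Elimination

Let $X=(x_1\dots x_n)$ be an $m\times n$ matrix and let $r$ be the PCA rank. The error $E(S)$ of an outlier subset $S$ is the sum of all but the $r$ largest eigenvalues of $\sum_{i\notin S}x_ix_i^\top$. Let $S^*$ minimize it among subsets of size $k$. The *gain* of column $i$ is
$$\Delta_i(S)=E(S\setminus\{i\})-E(S\cup\{i\}).$$

A *schedule* is a sequence $k=e_0>e_1>\dots>e_T=0$, fixed in advance. Here $e_t$ counts the outliers still to be selected after $t$ chunks. We write $k_t=k-e_t$ and $[l]=\{1,\dots,l\}$.

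> **Algorithm 1: Chunk elimination.**
> 1. Set $S_0=\emptyset$.
> 2. For $t=0,\dots,T-1$, form $S_{t+1}$ by adding to $S_t$ the $e_t-e_{t+1}$ remaining columns with the largest gains $\Delta_i(S_t)$.
> 3. Return $S_T$.

This is the greedy variant of Chunk-$A^*$, with one node expansion per chunk. Chunk size $c$ corresponds to $e_{t+1}=\max(e_t-c,0)$.

## 3 Three Theorems on Chunks

Put $d=m-r$. In an orthonormal basis unknown to the algorithm, write
$$x_i=(y_i,\ s_iu_i)\in\mathbb R^r\times\mathbb R^d,\qquad \|u_i\|=1 .$$
Thus $y_i$ is the signal, $u_i$ is the direction of the residual, and $s_i$ is its amplitude.

**The incoherent model.** The parameters are $b\ge2$ and $\mu\ge1/n$. The vectors $y_i,u_i$ are arbitrary subject to $\|y_i\|\le1$, $|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$, and
$$\sum_{i\notin S}y_iy_i^\top\succeq (n/b)I\quad\text{whenever }|S|\le k+1. \tag{1}$$
The amplitudes are independent, lie in $[-b,b]$, and have densities bounded by $b$.

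**Theorem 1. (Small chunks)** In the incoherent model let $\rho=\max_t e_t/(e_{t+1}+1)$. Then $S_T$ is the unique optimum with probability at least $1-b^{C}\mu\rho\log_2(2k)$, where $C$ is an absolute constant.

Chunk size $c$ gives $\rho\le c$. Halving $e_t$, rounding down, gives $\rho\le2$ with $O(\log k)$ chunks.

**The isotropic model.** Here $r$ is fixed, $n\to\infty$, and $k/n\to\alpha\in(0,1)$. We write $A\ll B$ if $A\log^Cn/B\to0$ for every $C$, and assume $1\ll m\le n$. All the $y_i,u_i,s_i$ are independent. The $y_i$ and $u_i$ are uniform on their unit spheres. The $s_i$ have a fixed even positive density $f$, with $(\log f)''$ bounded and a finite exponential moment. Any finite mixture of centered Gaussians qualifies. "With high probability" (w.h.p.) means with probability tending to one.

**Theorem 2. (Critical chunk size)** In the isotropic model, with chunk size $c$, the following hold w.h.p.

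a. If $c\ll m$ then $S_T=S^*$.

b. If $c\gg m$ and $c$ divides $k$, then up to polylogarithmic factors in both directions,
$$|S^*\setminus S_T|\approx\sqrt{c/m},\qquad E(S_T)-E(S^*)\approx \frac{c}{mn}.$$

**Theorem 3. (Number of chunks)** In the isotropic model, fix $T\ge1$.

a. If $n\ll m^{2T-1}$, an explicit schedule with at most $T$ chunks returns $S^*$ w.h.p.

b. If $n\gg m^{2T-1}$, every schedule with at most $T$ chunks w.h.p. fails to return $S^*$.

## 4 Incoherent Data

In this section $O(\cdot)$ hides a fixed power of $b$. Note that (1) gives $r\le b$ and $n-k-1\ge n/b$. We may assume $\mu\le b^{-C}$ for a large $C$, since otherwise Theorem 1 is trivial.

Call $w\in[0,1]^n$ *admissible* if $\sum_j(1-w_j)\le k+1$. Let $F(w)$ be the rank-$r$ PCA error of
$$\sum_jw_jx_jx_j^\top=\begin{pmatrix}Y&M^\top\\ M&Z\end{pmatrix},$$
and write $\partial_i=\partial/\partial w_i$. Then $\Delta_i(S)=\int_0^1\partial_iF\,dw_i$, where the other weights are $0$ on $S$ and $1$ elsewhere.

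**Lemma 1.** For admissible $w$, all amplitudes in $[-b,b]$, and $i\neq j$:
$$\partial_iF=s_i^2+O(\mu),\quad \partial_i^2F=O(1/n),\quad \partial_i\partial_jF=O(\mu/n),\quad \partial F/\partial s_i=w_i(2s_i+O(\mu)).$$

*Proof:* Admissible weights are convex combinations of those in (1), so $Y\succeq(n/b)I$. Incoherence gives $\|Z\|=O(n\mu)$ and $\|u_i^\top M\|=O(n\mu)$. Also $\|M\|^2\le\|Y\|\|Z\|$.

Let $\lambda_l,v_l$ be the eigenpairs in decreasing order. Then $\lambda_r\ge n/b$ and $\lambda_{r+1}\le\|Z\|$. Each of the top $r$ eigenvectors $(p,q)$ satisfies $\lambda q=Mp+Zq$. Hence they span the graph of a $d\times r$ matrix $A$ with
$$\|A\|=O(\|M\|/n)=O(\sqrt\mu),\qquad\|u_i^\top A\|=O(\mu).$$
The projection $P$ on the orthogonal complement satisfies
$$x_i^\top Px_j=(s_iu_i-Ay_i)^\top(I+AA^\top)^{-1}(s_ju_j-Ay_j), \tag{2}$$
which is $s_is_j\langle u_i,u_j\rangle+O(\mu)$. The standard eigenvalue perturbation formulas give $\partial_iF=x_i^\top Px_i$ and $\partial F/\partial s_i=2w_ix_i^\top P(0,u_i)$. For all $i,j$ they give
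$$\begin{aligned}\partial_i\partial_jF&=-2\sum_{l\le r<l'}\frac{(v_l^\top x_i)(v_l^\top x_j)(v_{l'}^\top x_i)(v_{l'}^\top x_j)}{\lambda_l-\lambda_{l'}}\\&=-2\,x_i^\top Px_j\sum_{l\le r}\frac{(v_l^\top x_i)(v_l^\top x_j)}{\lambda_l}+O(\|Z\|/n^2).\end{aligned}\tag{3}$$
The four estimates follow. ■

Integrating, there is $\kappa=O(\mu)$ such that subsets of size at most $k$ satisfy
$$|\Delta_i(S)-\Delta_i(S')|\le\kappa\,|S\triangle S'|/n. \tag{4}$$
In particular, for $i\in S^*$ and $j\notin S^*$,
$$0\le E(S^*\setminus\{i\}\cup\{j\})-E(S^*)\le\Delta_i(S^*)-\Delta_j(S^*)+\kappa/n. \tag{5}$$
The *margin* of $i\in S^*$ is $\Delta_i(S^*)-\max_{j\notin S^*}\Delta_j(S^*)$. Let $\mathcal N(x)$ count the $i\in S^*$ with margin at most $x/n$.

**Lemma 2.** There is an event $\Omega$ of probability $1-O(1/n)$ on which $S^*$ is unique, and $\mathbb E[\mathcal N(x)1_\Omega]=O(x+\mu)$ for all $x\ge0$.

*Proof:* Put $\eta=1/(8b^2)$. Each $|s_j|$ is below $\eta$ with probability at most $1/(4b)$. By Chebyshev's inequality, with probability $1-O(1/n)$ more than $k$ of them are at least $\eta$. Then (5) and Lemma 1 give $|s_i|\ge\eta/2$ for every $i$ in an optimal subset.

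Let $R_i=\min_{S\not\ni i}E(S)-\min_{S\ni i}E(S)$, over subsets of size $k$. By (5), a column counted in $\mathcal N(x)$ has $0\le R_i\le(x+\kappa)/n$.

Fix the other amplitudes. The second minimum does not depend on $s_i$. By Lemma 1, the first increases in $|s_i|$ at rate at least $\eta/2$ on both intervals where $|s_i|\ge\eta/2$. So $i$ is counted with probability $O((x+\kappa)/n)$, and we sum over $i$. Two optima would force $R_i=0$ for such an $i$, which has probability zero. ■

**Proof of Theorem 1:** Suppose $S_t\subseteq S^*$. By (4), every column of $S^*\setminus S_t$ with margin above $2\kappa e_t/n$ outranks all columns outside $S^*$. So $S_{t+1}\subseteq S^*$ unless
$$\mathcal N(2\kappa e_t)\ge e_{t+1}+1\ge e_t/\rho .$$
Failure therefore implies $\mathcal N(2^{l+2}\kappa)\ge2^l/\rho$ for some integer $0\le l\le\log_2k$. On $\Omega$, Markov's inequality bounds the probability of each such event by $O(\mu\rho)$. ■

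## 5 Planting the Ranking

From here on the model is isotropic, and constants may depend on $r,\alpha,f$. We write $A\prec B$, or $A=\tilde O(B)$, if for every $C'$ there is a $C$ such that $|A|\le B\log^Cn$ with probability at least $1-\exp(-\log^{C'}n)$ for large $n$. Bounds stated for all indices, subsets, or weights hold simultaneously.

### Standard Estimates

Let $g_1,\dots,g_n$ be independent with density $f$, and independent of the $y_i,u_i$. Call $\zeta_i=u_iy_i^\top$ the *mark* of column $i$. We use the Frobenius inner product on $d\times r$ matrices, and put $n'=\lfloor(n+k)/2\rfloor$.

**(F1)** For fixed $a$, the variable $\langle\zeta_i,a\rangle$ is symmetric, has variance $\|a\|^2/(rd)$, and is sub-Gaussian at that scale. For coefficients $\beta$ independent of the marks, Hoeffding's inequality for vectors gives $\|\sum_j\beta_j\zeta_j\|\prec\|\beta\|$. Hence $\langle\zeta_i,\sum_{j\ne i}\beta_j\zeta_j\rangle\prec\|\beta\|/\sqrt d$.

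**(F2)** For all sets $J$ and all $|\beta_j|\le1$,
$$\Big\|\sum_{j\in J}\beta_j\zeta_j\Big\|\prec\sqrt{|J|}+|J|/\sqrt d .$$
This is a union bound over $(2n)^{|J|}$ signed sets and a net of $5^{rd}$ unit matrices.

**(F3)** We have $\max|g_i|\prec1$, and an interval of length $x$ contains $\tilde O(1+x)$ of the numbers $n|g_i|$. Sort these numbers in decreasing order. Between ranks $k/2$ and $n'$, neighbors differ by $\tilde O(1)$, and the $|g_i|$ are within $\tilde O(n^{-1/2})$ of their population quantiles. W.h.p. the numbers of ranks $k$ and $k+1$ differ by at least $1/\log n$. Apart from the tail bound, these use only that $f$ is bounded, continuous, and positive.

**(F4)** In a class of VC dimension $V\ge1$, every set with expected count $x$ contains $x+\tilde O(\sqrt{xV}+V)$ of $n$ independent samples. This is the relative deviation inequality (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1).

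Applying (F4) to slabs in $\mathbb R^r$ gives (1) with a constant $b$. Hence Lemma 1 applies with $b\prec1$ and $\mu,\kappa\prec d^{-1/2}$. The matrix Chernoff bound also gives $\|Z\|\prec n/d$. Conditioning on the $y_i,u_i$ and on $\max|s_i|\le\log^2n$, Lemma 2 shows that for every deterministic $x\ll1$,
$$\text{w.h.p. } S^*\text{ is unique and all margins exceed }x/n. \tag{6}$$

### The Planted Model

For $l\le k$, let $z_l$ be $1/d$ times the expected sum of the $n-l$ smallest $g_j^2$. Put $N_l=(n-l)/r-z_l$. Then $N_l\asymp n$ and $N_l-N_{l+1}=1/r-o(1)$.

For a subset $S$ of size $k$, let $K_S$ have entries $\langle\zeta_i,\zeta_j\rangle/N_k$ for $j\notin S\cup\{i\}$, and zero otherwise. In the *planted model*, $S$ consists of the indices of the $k$ largest $|g_i|$, we set $K=K_S$, and the amplitudes are
$$s=(I-K)^{-1}g .$$

**Lemma 3.** We have $\|s-g\|_\infty\prec(nd)^{-1/2}$. The total variation distance between the planted and isotropic models tends to zero.

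*Proof:* The entries of $K$ are $\tilde O(1/(n\sqrt d))$. So its Frobenius norm and its absolute row and column sums are $\tilde O(d^{-1/2})$. By (F1), $\|Kg\|_\infty\prec(nd)^{-1/2}$. The first claim follows from $s-g=Kg+K(s-g)$.

Let $v_i=(\log f)'(g_i)\prec1$. Taylor's formula gives
$$\sum_i\log\frac{f(s_i)}{f(g_i)}=v^\top Kg+(K^\top v)^\top(s-g)+\tilde O(1/d).$$
Given $g$, the first term has second moment $\tilde O(1/d)$, since distinct unordered pairs contribute uncorrelated terms. The second term is $\tilde O(1/d)$ by (F1). Since $K$ has zero diagonal, $\log\det(I-K)=O(\|K\|_F^2)$. Thus w.h.p.
$$\prod_if(s_i)\,|\det(I-K)|^{-1}=(1+o(1))\prod_if(g_i).$$

Restrict to an event of probability $1-o(1)$ on which this, the preceding bounds, and (F3) hold. There, for fixed $y_i,u_i$, the piecewise linear map $g\mapsto s$ is injective. Indeed, suppose $g\ne g'$ give the same $s$. Their top sets satisfy $\nu=|S\setminus S'|\ge1$, and
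$$n\|g-g'\|_\infty=n\|(K_S-K_{S'})s\|_\infty\prec\nu/\sqrt d .$$
Take $i\in S\setminus S'$ with the largest $|g_i|$, and any $j\in S'\setminus S$. Since $|g'_j|\ge|g'_i|$, we have $x=n(|g_i|-|g_j|)\prec\nu/\sqrt d$. But (F3) gives $x\ge1/\log n$ and $\nu\prec1+x\prec x$, a contradiction.

By a change of variables, every event has isotropic probability at least its planted probability minus $o(1)$. Taking complements finishes the proof. ■

We now work in the planted model, where (6) remains valid. Flipping the signs of $g_i$ and $u_i$ together does not change the data. So we relabel to have $g_1>\dots>g_n>0$, and put $G_i=ng_i$. The marks remain independent of each other and of $g$.

### The Drift

Call $S$ *typical* if $l=|S|\le k$ and $|S\triangle[l]|\le\sqrt n$. Define its *drift* $a(S)$ and the numbers $\psi_i(S)$ by
$$a(S)=\frac n{N_k}\sum_{j>k}s_j\zeta_j-\frac n{N_l}\sum_{j\notin S}s_j\zeta_j,\qquad \psi_i(S)=G_i+\langle\zeta_i,a(S)\rangle .$$

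**Lemma 4.** For typical $S$ we have $\|a(S)\|\prec\sqrt n$ and $\Delta_i(S)=(\psi_i(S)/n)^2+\tilde O(1/n)$. If $l\le k$ and an admissible $w$ is within $\ell_1$ distance $2\sqrt n$ of the indicator of $[n]\setminus[l]$, then for $i\ne j$,
$$n\,\partial_i\partial_jF(w)=-\frac{2rn}{n-l}\,g_ig_j\langle\zeta_i,\zeta_j\rangle+\tilde O(1/d). \tag{7}$$

*Proof:* For such $w$,
$$Y=\tfrac{n-l}rI+\tilde O(\sqrt n),\quad Z=z_lI+\tilde O(\sqrt n),\quad\|M\|\prec\sqrt n,\quad\|u_i^\top M\|\prec\sqrt{n/d}.$$
For the indicator, with $g$ in place of $s$, these follow from Hoeffding's inequality, together with bounded differences for $\sum_{j>l}g_j^2$ after truncation. The triangle inequality and Lemma 3 extend them to $w$ and $s$. The bound on $M$ gives the bound on $a(S)$.

Now $\|A\|\prec n^{-1/2}$. Invariance of the graph of $A$ means $M+ZA=A(Y+M^\top A)$. Hence $A=M/N_l+\tilde O(1/n)$ and $\|u_i^\top A\|\prec(nd)^{-1/2}$. By (2),
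$$\partial_iF=(s_i-\langle\zeta_i,M\rangle/N_l)^2+\tilde O(1/n).$$
At the weights of $S$, the identity $g=(I-K)s$ shows that the bracket is $\psi_i(S)/n+\tilde O(1/n)$. Since $\partial_i^2F\prec1/n$, the formula for the gain follows.

Equation (2) also gives $x_i^\top Px_j=s_is_j\langle u_i,u_j\rangle+\tilde O((nd)^{-1/2})$. So $x_i^\top(I-P)x_j=\langle y_i,y_j\rangle$ with the same error. Weyl's inequality puts the top $r$ eigenvalues at $(n-l)/r+\tilde O(\sqrt n)$. Substituting in (3) and using $d\le n$ gives (7). ■

At a typical $S_t$, every column of $[k]$ outranks every column beyond $n'$, and at least $e_t$ columns of $[k]$ are available. So columns beyond $n'$ are not selected. For $i\le n'$ define the *score* $\varphi_i(S)=n\sqrt{\Delta_i(S)}$. For typical $S$ it equals $\psi_i(S)+\tilde O(1)$.

Let $S$ be typical, with $l=|S|$, $e=k-l$, and $\nu=|S\triangle[l]|$. Put
$$\bar a_l=\sum_j\beta_{lj}g_j\zeta_j,\qquad\beta_{lj}=\frac n{N_k}1_{j>k}-\frac n{N_l}1_{j>l}.$$
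The coefficients vanish for $j\le l$, are negative and of order one for $l<j\le k$, and are nonnegative and $O(e/n)$ for $j>k$. By Lemma 3,
$$a(S)=\bar a_l+\frac n{N_l}\sum_j(1_{j\in S}-1_{j\le l})s_j\zeta_j+\tilde O(\sqrt{e/d}), \tag{8}$$
where the remainder is $\sum_j\beta_{lj}(s_j-g_j)\zeta_j$. With (F1) and (F2) this gives
$$\|a(S)\|\prec\sqrt e+\sqrt\nu+\nu/\sqrt d, \tag{9}$$
$$\varphi_i(S)=G_i+\langle\zeta_i,\bar a_l\rangle+\tilde O(1+\sqrt e/d+\nu/\sqrt d),\qquad\langle\zeta_i,\bar a_l\rangle\prec1+\sqrt{e/d}. \tag{10}$$

Given $g$, the matrix $\bar a_l^\top\bar a_{l'}$ has mean $\gamma_{ll'}I$, where $\gamma_{ll'}=\frac1r\sum_j\beta_{lj}\beta_{l'j}g_j^2\ge0$. Also $\gamma_{ll}\asymp e$ w.h.p., because the average of $g_{l+1}^2,\dots,g_k^2$ lies between $g_k^2$ and the average of $g_1^2,\dots,g_k^2$. If $e$ and $e'=k-l'$ are both at least $d$, the entries have variance $\tilde O(ee'/d)$. So for each such pair, w.h.p.
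$$\bar a_l^\top\bar a_{l'}=\gamma_{ll'}I+O(d^{-1/4}\sqrt{ee'}). \tag{11}$$

### Tracking the Selection

**Lemma 5.** Every index in $S^*\triangle[k]$ is $k+\tilde O(1)$.

*Proof:* Suppose $S^*\ne[k]$. Let $i=\min([k]\setminus S^*)$ and $j=\max S^*$, so that $|S^*\triangle[k]|\le j-i+1$. Since $a([k])=0$, Lemma 4 gives $\Delta_l([k])=g_l^2+\tilde O(1/n)$ for all $l$. By (4) and (5), $G_i-G_j\prec1+(j-i)/\sqrt d$. By (F3) the same bound holds for $j-i$. Since $d\gg1$, we get $j-i\prec1$. ■

Let $o_t=\max S_t-k_t$, with $o_0=0$, so that $|S_t\triangle[k_t]|\le2o_t$. Let $D_t=\max_{i\le n'}|\varphi_i(S_t)-G_i|$.

**Lemma 6.** All the $S_t$ are typical, and
$$o_{t+1}\le\max\{o_t-(e_t-e_{t+1}),\ \tilde O(1+D_t)\},\qquad D_t\prec1+\sqrt{e_t/d}+o_t/\sqrt d .$$

*Proof:* Suppose $S_t$ is typical. The second bound follows from (10). If the next chunk contains some $j>k_{t+1}$, then some $i\le k_{t+1}$ lies outside $S_{t+1}$ and has no larger score. So $G_i-G_j\le2D_t$, and $j-i\prec1+D_t$ by (F3). This proves the first bound.

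Together they give $o_{t+1}\le\max\{o_t,\ L\sqrt{n/d}+o_t/2\}$ for a polylogarithmic $L$. By induction $o_{t+1}\le2L\sqrt{n/d}\ll\sqrt n$, so $S_{t+1}$ is typical. ■

Call $S_t$ *stable* if, for each $i$, it differs in $\tilde O(1)$ columns from a set $S^{(i)}$ defined without using $(y_i,u_i)$.

**Lemma 7.** Let $1\le e\ll d$, and suppose the $S_t$ with $0<e_t\le e$ are stable, uniformly in $t$. Then w.h.p., for all these $t$, $S_t\subseteq S^*$ implies $S_{t+1}\subseteq S^*$.

*Proof:* Pass from $S_t$ to $S^*$ by adding the columns of $J=S^*\setminus S_t$ in increasing order. By Lemmas 5 and 6, when $j$ is added we may apply (7) with $l_j$ the point of $[k_t,k]$ nearest to $j$. Thus
$$n(\Delta_i(S_t)-\Delta_i(S^*))=-g_i\Big\langle\zeta_i,\sum_{j\in J\setminus\{i\}}\frac{2rn}{n-l_j}g_j\zeta_j\Big\rangle+\tilde O(e/d).$$
Replacing $J$ by $[k]\setminus S^{(i)}$ changes this by $\tilde O(d^{-1/2})$. The sum is then independent of $\zeta_i$, and has norm $\tilde O(\sqrt e)$ by (F2). So every gain changes by $\tilde O(\sqrt{e/d}/n)$. By (6), all margins w.h.p. exceed $(e/d)^{1/4}/n$. Hence all of $J$ outranks all columns outside $S^*$. ■

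## 6 The Critical Chunk Size

**Proof of Theorem 2:** For a full chunk, Lemma 6 gives, with a polylogarithmic $L$,
$$o_{t+1}\le\max\{o_t-c,\ L(1+\sqrt{e_t/d})+o_t/2\}.$$
Let $\omega(e)=4L(1+\sqrt{(e+c)/d})$. Then $\omega(e_t)-\omega(e_{t+1})\le4L\sqrt{c/d}\le c$ and $\omega(e_t)\le\sqrt2\,\omega(e_{t+1})$. Since $1/4+\sqrt2/2<1$, induction gives $o_t\le\omega(e_t)$ after every full chunk.

*Part a.* While $e_t\ge\sqrt{cd}$ we have $1+o_t\ll e_t$, so $S_t\subseteq S^*$ by Lemma 5. From the last such $t$ onward, $e_t\le2\sqrt{cd}\ll d$ and $o_t\prec1$. These sets are stable, with $S^{(i)}=[k_t]$. Lemma 7 gives $S_T=S^*$.

*Part b.* Put $\delta=\sqrt{c/d}\gg1$. Then $o_{T-1},D_{T-1},o_T\prec\delta$. Since $\delta\ll c$, the column $\max S_T\ge k$ belongs to the last chunk, and outranks every column of $[k]\setminus S_T$. Therefore all indices in $S_T\triangle[k]$ are $k+\tilde O(\delta)$.

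For the lower bound let $Q=\{k-x+1,\dots,k+x\}$, where $x=\lfloor\delta/\log^Cn\rfloor$. By (F3), a large $C$ gives $G_i=G_k+o(\delta)$ on $Q$ w.h.p. No column of $Q$ is in $S_{T-1}$. Let $a'$ be $\bar a_{k-c}$ without the terms from $Q$. By (F1), (10), and (11), w.h.p. $\|a'\|\asymp\sqrt c$ and
$$\varphi_i(S_{T-1})=G_k+\langle\zeta_i,a'\rangle+o(\delta)\qquad(i\in Q).$$

Given $a'$, these inner products are independent. By (F1) and the Paley–Zygmund inequality, each exceeds a constant multiple of $\delta$ with constant probability, and so does its negative. So w.h.p. there are $\Omega(x)$ columns beyond $k$ that all outrank $\Omega(x)$ available columns of $[k]$. The last chunk takes all of the former or none of the latter. Hence $|S_T\triangle[k]|=\Omega(x)$, and Lemma 5 gives the claim about $|S^*\setminus S_T|$.

Finally, let $S$ have size $k$ and put $\nu=|S\setminus[k]|$. Telescoping with (4) and Lemma 4 gives
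$$n(E(S)-E([k]))=n\!\!\sum_{i\in S\triangle[k]}\!\!|g_i^2-g_k^2|+\tilde O(\nu+\nu^2/\sqrt d).$$
By (F3) this is $\tilde O(1)$ for $S=S^*$, and within polylogarithmic factors of $\delta^2$ for $S=S_T$. ■

## 7 The Number of Chunks

In this section $T$ is fixed, and constants may depend on it. Write $a_t=a(S_t)$ and $\delta_t=\|a_t\|/\sqrt d$.

**Lemma 8.** Fix a set $Q$ of $q$ indices, where $1\le q\le\sqrt d$. Resample $(y_j,u_j)$ for $j\in Q$, keep $g$, and use primes for the new planted data and its run. For $t<T$:

a. $|S_t\triangle S_t'|\prec q$, $\|a_t-a_t'\|\prec q$, and $\max_i|\langle\zeta_i,a_t-a_t'\rangle|\prec1$.

b. Every unit interval contains $\tilde O(1)$ of the numbers $\psi_i(S_t)$.

*Proof:* We have $(I-K)(s-s')=(K-K')s'$, and $K-K'$ has at most $2qn$ nonzero entries. So $\|s-s'\|_1\prec q/\sqrt d\le1$.

We argue by induction on $t$, for all $Q$. The first bound in (a) is trivial for $t=0$. It implies the other two, because $a_t-a_t'$ consists of $\tilde O(q)$ marks with coefficients $\tilde O(1)$, plus a remainder of norm $\tilde O(1)$.

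To deduce (b), fix a unit interval and let $\nu$ count the $\psi_i(S_t)$ in it. Take $q=\lceil\log^{C'}n\rceil$. By (a), outside an event of probability $n^{-2q}$, replacing $a_t$ by $a_t'$ keeps these numbers in a fixed interval $I$ of polylogarithmic length.

For a fresh mark $\zeta$ let $\pi_i(a)=\Pr(G_i+\langle\zeta,a\rangle\in I)$. Conditioning on $\zeta$ and using (F3) gives $\sum_i\pi_i(a)\le L$ for all $a$, with $L$ polylogarithmic. We include the failure of this bound on $g$ in the exceptional event. The matrix $a_t'$ is independent of the original marks in $Q$, and $(g,a_t')$ has the law of $(g,a_t)$. Summing over all $Q$ of size $q$,
$$\mathbb E\binom\nu q\le\frac{L^q}{q!}+n^{-q}.$$
So $\Pr(\nu\ge q+3L)\le2\cdot3^{-q}$. A union bound over polynomially many intervals proves (b).

For the next step, compare the two chunks on the columns outside $Q$ that are available in both runs. Their scores agree up to $\tilde O(1)$. If each run selects such a column that the other rejects, the two cutoff scores also agree up to $\tilde O(1)$. Then all disagreements lie within $\tilde O(1)$ of the cutoff, and (b) bounds their number. Otherwise all disagreements go one way. Since the chunks have equal size, there are then at most $|Q|+|S_t\triangle S_t'|$ of them. In both cases $|S_{t+1}\triangle S'_{t+1}|\prec q$. ■

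Taking $Q=\{i\}$ shows that $S_t$ is stable. With (F1) it also gives
$$D_t\prec1+\delta_t. \tag{12}$$

The next lemma shows that no schedule can make the biases of different chunks cancel.

**Lemma 9.** If $n\gg d^{2T-1}$, then for every schedule with $T$ chunks, w.h.p. $\delta_t=\Omega(d^{-t}\sqrt{n/d})$ for all $t<T$.

*Proof:* **A cone.** Place the matrices $\bar a_{k_t}/\sqrt{e_t}$ with $e_t\ge d$ side by side. By (11) their Gram matrix is $\Gamma\otimes I_r+O(d^{-1/4})$, where $\Gamma$ is positive semidefinite, has nonnegative entries, and has diagonal of order one. In the polar decomposition, replace the positive factor by $(\Gamma\otimes I_r)^{1/2}$. This changes each block by $O(d^{-1/8})$.

Let $\mathcal C$ be the convex cone generated by the new blocks. Its elements have nonnegative inner products. Multiplying all blocks on the right by an orthogonal $V$ preserves their Gram matrix. So for every such $V$ there is an orthogonal $U$ for which $\mathcal U(a)=UaV^\top$ fixes $\mathcal C$ pointwise. This map preserves the law of a mark.

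We prove the lemma by induction, together with the claim that $\operatorname{dist}(a_t,\mathcal C)\le\varepsilon\|a_t\|$ for a deterministic $\varepsilon$ with $d^{-1/8}\le\varepsilon\ll1$. When $e_t\ge k/4$, which includes $t=0$, both claims follow from (8), (11), and (F2). So assume them up to $t\le T-2$, and let $e_{t+1}<k/4$.

**The selected set.** For $\tau\le t$ let $\theta_\tau$ be the smallest score in the chunk selected at $S_\tau$. Put
$$H(\zeta)=\min_{\tau\le t}(\theta_\tau-\langle\zeta,a_\tau\rangle),\qquad h=H(0).$$
By Lemmas 4 and 8b, $S_{t+1}$ differs from $\{j:G_j\ge H(\zeta_j)\}$ in $\tilde O(1)$ columns. Up to $\tilde O(\sqrt n)$, the value $h$ lies between $G_k$ and $G_{k_{t+1}}$. So $h\asymp n$, and $|H-h|\prec\sqrt n$ on the unit ball.

For the rest of the proof, $\mathbb E$ averages over a fresh pair $(g,\zeta)$ with $g>0$, the data being fixed. Let $\sigma(\zeta)$ be the first index attaining the minimum in $H$, and put $\bar\delta=\mathbb E\,\delta_{\sigma(\zeta)}$. By induction,
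$$\bar\delta\ge\min_{\tau\le t}\delta_\tau\gg d .$$
Concavity gives $H(\zeta)-h\le h-H(-\zeta)$. Also $h-H(\zeta)\le\langle\zeta,a_{\sigma(\zeta)}\rangle$. So $\mathbb E|H-h|\prec\bar\delta$ by (F1). Thus $\chi=1_{ng\ge H(\zeta)}-1_{ng\ge h}$ satisfies $n\mathbb E|\chi|\prec\bar\delta$.

**Replacing the sum by its mean.** The sets $\{\chi=\pm1\}$, and their intersections with $\{g\langle\zeta,v\rangle>x\}$, are Boolean combinations of at most $T+2$ halfspaces in the variables $(g,\zeta,g\zeta)$. They belong to a fixed class of VC dimension $O(d)$. By (F4), $\tilde O(\bar\delta)$ columns have $\chi_j\ne0$, and all these counts deviate from their means by $\tilde O(\sqrt{\bar\delta d})$.

For a unit $v$, integrate the counts for $v$ and $-v$ over $0\le x\le\log^4n/\sqrt d$. By (F4), only $\tilde O(d)$ columns exceed this range, and by (F2) they contribute $\tilde O(\sqrt d)$. The corresponding tail of the mean is negligible. Taking the supremum over $v$,
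$$\sum_j\chi_jg_j\zeta_j=p+\tilde O(\sqrt{\bar\delta}),\qquad p=n\,\mathbb E[\chi g\zeta].$$

The set $\{j:G_j\ge h\}$ differs from $[k_{t+1}]$ by an interval of $\tilde O(\bar\delta)$ indices. By (F1), applied to all intervals, its contribution is $\tilde O(\sqrt{\bar\delta})$. So (8) and Lemma 3 give
$$a_{t+1}=\bar a_{k_{t+1}}+\frac n{N_{k_{t+1}}}\,p+\tilde O\big(\sqrt{e_{t+1}/d}+\sqrt{\bar\delta}\big). \tag{13}$$

**The mean lies near the cone.** Averaging over $g$ gives $p=\mathbb E[\zeta\,\Phi(H(\zeta))]$, where $-\Phi'(x)=2(x/n)f(x/n)\asymp1$ on the range of $H$. Apply the divergence theorem in $u$:
$$p=\frac1d\sum_{\tau\le t}a_\tau W_\tau,\qquad W_\tau=\mathbb E_{\rm ball}\big[-\Phi'(H)\,1_{\sigma=\tau}\,yy^\top\big]\succeq0 .$$
Here $u$ is uniform in the unit ball. The index $\sigma$ depends on $u$ only through a projection on at most $rT$ dimensions. Where this projection has squared norm at most $1/2$, its densities under the ball and the sphere are within constant factors. The rest has probability $e^{-\Omega(d)}$. Hence
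$$\sum_\tau\delta_\tau\operatorname{tr}W_\tau\asymp\bar\delta .$$

Next we replace each $W_\tau$ by a scalar matrix. Fix $V$ and its map $\mathcal U$. Then $\|\mathcal Ua_\tau-a_\tau\|\le2\varepsilon\|a_\tau\|$, and $\mathcal Up=\mathbb E[\zeta\,\Phi(H(\mathcal U^{-1}\zeta))]$. Comparing two minima at their minimizing indices,
$$|H(\zeta)-H(\mathcal U^{-1}\zeta)|\le\max_{\tau\in\{\sigma(\zeta),\,\sigma(\mathcal U^{-1}\zeta)\}}|\langle\zeta,a_\tau-\mathcal Ua_\tau\rangle| .$$
The two indices have the same law. Pairing with a unit matrix and using (F1) gives $\|p-\mathcal Up\|\prec\varepsilon\bar\delta/\sqrt d$. On the other hand,
$$\mathcal Up=\frac1d\sum_\tau a_\tau VW_\tau V^\top+O(\varepsilon\bar\delta/\sqrt d).$$
Averaging over a uniform orthogonal $V$,
$$p=\frac1{rd}\sum_\tau(\operatorname{tr}W_\tau)\,a_\tau+\tilde O(\varepsilon\bar\delta/\sqrt d).$$
So, up to a relative error $\ll1$, $p$ is an element of $\mathcal C$ of norm $\asymp\bar\delta/\sqrt d$.

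If $e_{t+1}\ge d$, the term $\bar a_{k_{t+1}}$ is likewise near $\mathcal C$, with norm $\asymp\sqrt{e_{t+1}}$. Otherwise it is $\tilde O(\sqrt d)$ and joins the error in (13). That error is relatively $\ll1$, because $\bar\delta\gg d$. Elements of $\mathcal C$ do not cancel, so $a_{t+1}$ is near $\mathcal C$ and $\delta_{t+1}=\Omega(\bar\delta/d)$. ■

**Proof of Theorem 3:** *Part a.* Here $T\ge2$, since $m\le n$. Put $\Lambda=\min\{d,\sqrt{d^{2T-1}/n}\}^{1/(2T)}\gg1$, and use the schedule
$$e_1=\lceil\Lambda\sqrt{n/d}\rceil,\qquad e_{t+1}=\begin{cases}\lceil\Lambda^2e_t/d\rceil&\text{if }e_t>d/\Lambda,\\0&\text{otherwise,}\end{cases}\qquad t\ge1.$$
Since $\Lambda\le d^{1/4}$, each step at least halves $e_t$. If $e_{T-1}$ is reached, it is at most $2^{T-1}d/\Lambda^3\le d/\Lambda$. So there are at most $T$ chunks.

We show that $o_t\prec e_t/\Lambda$ whenever $t\ge1$ and $e_t>0$. For $t=1$ this is Lemma 6. Suppose it holds at $t$, and $e_{t+1}>0$. By (9) and (12),
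$$D_t\prec1+e_t/d\le2e_{t+1}/\Lambda .$$
Since $o_t<e_t-e_{t+1}$, Lemma 6 gives the bound at $t+1$.

Every positive $e_t$ is at least $\Lambda$, so $S_t\subseteq S^*$ by Lemma 5. The last chunk has size at most $d/\Lambda\ll d$, and the set before it is stable. Lemma 7 shows that the output is $S^*$.

*Part b.* The hypothesis also holds for smaller $T$, so assume there are exactly $T$ chunks. By Lemma 9 there is a deterministic $\Lambda\gg1$ with $\delta_t\ge\Lambda$ for all $t<T$, w.h.p. Put
$$q=\lfloor\min(\Lambda,d)^{1/3}\rfloor,\qquad i=k-q,\qquad J=\{k+q+1,\dots,k+2q\}.$$
By Lemma 5, $S^*$ contains $i$ and avoids $J$. So if $S_T=S^*$, then at some step $t$ column $i$ outranks all of $J$.

Apply Lemma 8 with $Q=J\cup\{i\}$. The $G_j$ on $Q$ differ by $\tilde O(q)\ll\Lambda$, and $\|a_t'\|\ge\Lambda\sqrt d/2$. So at that step the variables $\xi_j=\sqrt d\,\langle\zeta_j,a_t'\rangle/\|a_t'\|$ satisfy
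$$\xi_i\ge\max_{j\in J}\xi_j-o(1). \tag{14}$$

For each fixed $t$, given $a_t'$, these variables are independent with variance $1/r$. Each is $\|a_t'y_j\|/\|a_t'\|$ times an independent, asymptotically standard normal variable. The square of the first factor lies in $[0,1]$ and has mean $1/r$, so it exceeds $1/(2r)$ with probability at least $1/(2r)$. Hence the maximum over $J$ tends to infinity in probability, uniformly in $a_t'$, while $\xi_i$ stays bounded in probability. So (14) has probability $o(1)$, and a union bound over the $T$ steps completes the proof. ■

## 8 Conclusions

On incoherent data with random residual lengths, chunk elimination finds the exact optimum without search. On isotropic data it does so with chunks up to about the dimension, and when $m$ grows as a power of $n$, a constant number of rankings is enough. The thresholds leave polylogarithmic gaps, and the lower bound concerns schedules fixed in advance. We do not know whether choosing chunk sizes from the data can save a ranking.
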